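# LINKING K-FOLD CROSS-VALIDATION TO EXACT VARIABLE SELECTION IN SPARSE GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

Selection guarantees for penalized regression usually assume a deterministic tuning parameter. In practice it is chosen by $K$-fold cross-validation, which overselects in fixed dimension. We show that cross-validation can select exactly when the number of irrelevant predictors diverges. We assume Gaussian predictors and errors, a fixed $K$, a suitable deterministic grid, and an averaged loss whose tuning parameter is reused unchanged on the full sample. Nonconvex criteria are minimized over models of size at most $n^\omega$, with $\omega<1/2$.

For well-conditioned designs, regular groups, coefficients of constant order, and sparsity and log-dimension at most a small power of $n$, cross-validated composite bridge regression selects the correct groups. It also selects the correct variables if the number of irrelevant predictors confined to relevant groups is zero or outgrows every power of the grid size. An analogous result holds for SCAD, MCP and best subset selection. For polynomially many independent predictors, of which $s=d^{\alpha+o(1)}\le n^{1/2-c}$ out of $d$ are relevant, the cross-validated Lasso with strong signals is selection consistent if $\alpha<1/K$ and inconsistent if $\alpha>1/K$. For $\alpha>0$ and equal signals of order $\sqrt{\log d/n}$, we find the exact recovery boundary of the cross-validated Lasso, bridge, SCAD, MCP and best subset estimators.

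*Key words and phrases.* Bi-level variable selection, composite penalization, cross-validation, Lasso, oracle property, phase transition.

## 1. Introduction

In imaging and genomic studies the predictors come in groups, and a relevant group often has irrelevant members. Chen et al. (2016) met this situation when relating airway measurements to lung function, since a type of measurement may matter in only a few airway generations. Extending the group bridge [Huang et al. (2009)], they proposed composite bridge regression and proved that it selects both groups and individual variables consistently.

Their theorems concern a deterministic tuning parameter in a prescribed range. The airway features they report, however, were selected by tenfold cross-validation. The same gap separates theory from practice for the Lasso [Tibshirani (1996)], SCAD [Fan and Li (2001)] and MCP [Zhang (2010)]. Recent rate-optimal guarantees for bi-level selection also use a prescribed threshold [Liu et al. (2025)]. Whether the model reported by such an analysis is correct is therefore a question about cross-validation.

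The accepted answer is negative. In fixed dimension, cross-validation with a conventional splitting ratio retains irrelevant variables with nonvanishing probability [Shao (1993), Zhang (1993)]. Tuning for prediction leads to overselection for the Lasso [Leng, Lin and Wahba (2006), Meinshausen and Bühlmann (2006)], as does generalized cross-validation for SCAD [Wang, Li and Tsai (2007)]. Consistency has been obtained by changing the rule: by using an information criterion [Fan and Tang (2013)], a vanishing training fraction [Feng and Yu (2019)], or a test of the validation errors [Lei (2020)].

For the unmodified rule, Chetverikov, Liao and Chernozhukov (2021) proved nearly optimal estimation rates for the Lasso. Yang (2007) showed that conventional splits can consistently compare procedures with different convergence rates, and Meinshausen (2007) conjectured selection consistency for the cross-validated relaxed Lasso. We know of no earlier proof of exact selection by ordinary $K$-fold cross-validation for the penalties considered here.

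We give such a proof in sparse Gaussian regression. It rests on a familiar bias. Cross-validation chooses a penalty suited to the training samples, which are smaller than the full sample [Burman (1989), Arlot (2008)]. The cost of this shift for Lasso prediction in the proportional regime is studied in arXiv:2612.48699. In fixed dimension, a constant-factor surplus of penalty cannot exclude all noise variables. With many noise variables, the penalty needed to exclude them concentrates, and the surplus can be enough. Our proofs draw on the null-consistency viewpoint of Zhang and Zhang (2012) and on the noise barrier and large-signal bias of Bellec (2018).

Section 2 defines the procedure and presents the main idea. Section 3 describes the findings, and Section 4 discusses their limits. The conditions and theorems are stated in the Appendix, and complete proofs follow in the Supplementary Material.

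## 2. Linking cross-validation and selection

### 2.1. Model and penalties

Consider the linear model

$$y=X\beta_0+\varepsilon \tag{2.1}$$

with $n$ observations and $d$ predictors. Let $S$ be the support of $\beta_0$ and $s=|S|$. We write $\|\cdot\|$ for the Euclidean norm. For a set $I$ of observations, define

$$F_I(\beta)=\frac1{|I|}\|y_I-X_I\beta\|^2+P_\lambda(D_I\beta). \tag{2.2}$$

Here $D_I$ is the diagonal matrix of root mean squares of the columns of $X_I$, so the penalty acts on standardized coefficients.

Given possibly overlapping groups $A_1,\dots,A_J$ with weights $c_j$, the composite bridge penalty is

$$P_\lambda(\beta)=\lambda\sum_{j=1}^Jc_j\Big(\sum_{k\in A_j}|\beta_k|^\mu\Big)^\gamma,\qquad 0<\mu,\gamma<1. \tag{2.3}$$

We also consider separable penalties

$$P_\lambda(\beta)=2\lambda^2\sum_{k=1}^dp(|\beta_k|/\lambda), \tag{2.4}$$

where $p$ is concave and nondecreasing on $[0,\infty)$ with $p(0)=0$. We require every minimizer of $(Y-x)^2+2p(|x|)$ to equal $0$ if $|Y|<1$, to equal $Y-\chi(|Y|)\operatorname{sgn}Y$ if $|Y|>1$, and to be one of these two values if $|Y|=1$. The shrinkage function $\chi:[1,\infty)\to[0,1]$ is continuous and nonincreasing. Put

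$$a=\inf\{Y\ge1:\chi(Y)=0\}\in[1,\infty].$$

Best subset selection, with $p(x)=1\{x>0\}/2$, has $a=1$. For MCP and SCAD, $a$ is the usual concavity parameter, with $a>1$ and $a>2$ respectively. The Lasso and the suitably normalized bridge have $a=\infty$.

Fix $\omega\in(0,1/2)$ and let $m=\lfloor n^\omega\rfloor$. For a nonconvex penalty, $\hat\beta_I(\lambda)$ is a minimizer of (2.2) over vectors with at most $m$ nonzero entries, chosen as a measurable function of the data in $I$. This cap is vacuous when $d\le m$. For the Lasso no cap is imposed.

### 2.2. Cross-validation

Fix $K\ge2$ and split the observations into $K$ equal folds $I_1,\dots,I_K$. Each training sample has size

$$N=\kappa n,\qquad \kappa=1-1/K.$$

Let $\Lambda$ be a deterministic grid of $M$ positive values, and let $\hat\lambda$ be any minimizer over $\Lambda$ of

$$\sum_{f=1}^K\|y_{I_f}-X_{I_f}\hat\beta_{I_f^c}(\lambda)\|^2. \tag{2.5}$$

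The final estimator is the full-sample fit at $\hat\lambda$. Its support is denoted by $\hat S$.

Averaging the loss and reusing $\hat\lambda$ unchanged is the usual software convention [Friedman, Hastie and Tibshirani (2010)], and our results depend on it. In the notation of Chen et al. (2016), the quantity carried from the training samples to the full sample is $\lambda_n/n$.

### 2.3. The main idea

A fit omits the irrelevant predictors, roughly speaking, when their vector $\xi$ of residual correlations satisfies $2\xi^\top b<H(b)$ for all $b\ne0$. Here $H(b)$ is the quadratic cost plus the penalty of giving them coefficients $b$. These inequalities are linear in $\xi$, so they define a convex region even for a nonconvex penalty. The region is nearly the same for the training and full samples, but $\xi$ is smaller by a factor $\sqrt\kappa$ on the full sample.

**PROPOSITION 2.1.** *Let $g\sim N(0,Q)$ in $\mathbb R^w$, $w\ge2$, where $Q$ has eigenvalues in $[1/C_1,C_1]$. Let $t>0$, and let $\mathcal B\subset\mathbb R^w\setminus\{0\}$ contain the coordinate vectors $\pm te_k$. Suppose that $H(b)\ge t\|b\|/C_1$ on $\mathcal B$ and that $H(\pm te_k)\le C_1t^2$. Define*

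$$\psi(\xi)=\sup_{b\in\mathcal B}\frac{2\xi^\top b-H(b)}{2\|b\|}.$$

*For each $\vartheta\in(0,1)$ there is $c=c(C_1,\vartheta)>0$ such that, for every $x>0$,*

$$E\psi(\vartheta xg)\le-cx\sqrt{\log w}\qquad\text{or}\qquad E\psi(xg)\ge cx\sqrt{\log w}.$$

*Proof.* Taking $b=\pm te_k$ and using Sudakov's inequality gives $E\psi(xg)\ge c_1x\sqrt{\log w}-C_1t/2$. If the second alternative fails with $c\le c_1/2$, then $t\ge c_1x\sqrt{\log w}/C_1$. The function $\psi$ is convex and $\psi(0)\le-t/(2C_1)$. Hence

$$E\psi(\vartheta xg)\le\vartheta E\psi(xg)+(1-\vartheta)\psi(0)\le\Big\{c-\frac{(1-\vartheta)c_1}{2C_1^2}\Big\}x\sqrt{\log w}.$$

Take $c=(1-\vartheta)c_1/(4C_1^2)$. ∎

Thus each tuning parameter either excludes the noise on the full sample, or overfits every training sample by an amount that validation can detect.

## 3. Theoretical properties of cross-validated selection

### 3.1. Bi-level selection with correlated predictors

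Theorem A.1 treats the composite bridge with a well-conditioned Gaussian design and coefficients of constant order. The groups may overlap. Their sizes, the number of predictors lying only in relevant groups, and $\log d$ may grow as a small power of $n$.

Cross-validation selects the correct groups when the number of predictors in irrelevant groups outgrows every power of $M$. It selects the correct variables when, in addition, the number $q$ of irrelevant predictors confined to relevant groups is zero or outgrows every power of $M$. The least squares refit then equals the oracle estimator with probability tending to one.

For example, the conditions hold with about $n^2$ predictors in groups of seven, a small power of $n$ groups having one relevant member each, and $\lceil\log n\rceil^2$ grid points equally spaced on the log scale over $[1/n,1]$. Theorem A.2 gives the corresponding result for SCAD, MCP and best subset selection, with grid values at most $n^{-1/4}$.

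### 3.2. Sharp thresholds with independent predictors

Now let the predictors be independent, with $d$ at most polynomial in $n$ and $s=d^{\alpha+o(1)}$ polynomially smaller than $m$. Write

$$\lambda=\rho\,\sigma\sqrt{2\log d/n}, \tag{3.1}$$

where $\sigma^2$ is the error variance. The full sample excludes all noise variables once $\rho$ exceeds one.

For the Lasso with strong signals, Theorem A.3 shows that cross-validation chooses $\rho^2\to(1-\alpha)/\kappa$. This exceeds one precisely when $\alpha<1/K$. For $\alpha>0$, correcting $\hat\lambda$ for the difference in sample sizes destroys consistency, in agreement with the known failure of prediction-optimal tuning.

Theorem A.4 treats signals of common size $r\sigma\sqrt{2\log d/n}$, with $0<\alpha<1$. Under ideal tuning the exact recovery boundary is $r=1+\sqrt\alpha$ [Genovese et al. (2012), Ji and Jin (2012)]. Under cross-validation the boundary depends on the penalty only through $a$. The two extreme cases are as follows, with boundary points left open.

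| Penalty | Region of exact recovery |
|---|---|
| Best subset | $r>\sqrt\alpha+\sqrt{(K-\alpha)/(K-1)}$ |
| Lasso, bridge | $\alpha<1/K$ and $r>\sqrt\alpha+\sqrt{K(1-\alpha)/(K-1)}$ |

In this setting, the boundary for tenfold cross-validated best subset selection is within 6% of the ideal one, although the procedure uses neither $\sigma$ nor $s$.

## 4. Discussion

The inconsistency of $K$-fold cross-validation in fixed dimension does not carry over to the models studied here. For the composite bridge, this justifies asymptotically the form of tuning used in applications.

The results have several limits. They use Gaussian sampling, a fixed $K$, and a size cap for nonconvex penalties. Theorems A.1 and A.2 concern global minimizers under that cap, which an iterative algorithm need not find. When $q$ is positive and bounded, we prove group selection only.

Convergence may also be slow. For the Lasso with fixed $s$, the expected number of noise correlations above the limiting threshold is $d^{-1/(K-1)+o(1)}$. With $K=10$, overselection at moderate dimensions is therefore compatible with our theorems. They give no finite-sample guarantee for a study with ninety predictors.

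## APPENDIX: CONDITIONS AND THEOREMS

A group is *relevant* if it meets $S$. Let $B_2$ be the union of the irrelevant groups, $B_1=B_2^c$ and $q=|B_1\setminus S|$. Limits are taken as $n\to\infty$, with $K,\sigma,\omega,C_0$ and the form of the penalty fixed.

**A1.** The rows of $X$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ has unit diagonal and eigenvalues in $[1/C_0,C_0]$. The errors are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of $X$.

**A2.** We have $s\ge1$, $1/C_0\le|\beta_{0k}|\le C_0$ for $k\in S$, and $\max(s,\log d)\le n^\eta$. For all fixed $1/4<x<x'<1$, the grid eventually meets $[n^{-x'},n^{-x}]$.

**A3.** Each predictor lies in at least one and at most $C_0$ groups. Each group contains at most $C_0$ relevant predictors, and $1\le c_j\le C_0$. Moreover, $|B_1|\le n^\eta$ and $\max_j|A_j|\le n^\eta$.

**A4.** We have $\Sigma=I_d$, $d\to\infty$ and $\log d=O(\log n)$. For some $\alpha\in[0,1)$, $1\le s=d^{\alpha+o(1)}$, and $\limsup\log s/\log n<\omega$. The grid satisfies $\log M=o(\log d)$, and its values of $\rho$ in (3.1) eventually meet every fixed open interval in $(0,\infty)$.

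Both grid conditions force $M\to\infty$. For the Lasso, $\omega$ only restricts $s$ and may be any number below $1/2$.

**THEOREM A.1 (Bi-level Selection Consistency).** *For the penalty (2.3), there is $\eta=\eta(\mu,\gamma,\omega)>0$ with the following property. Suppose that A1–A3 hold and $\log M=o(\log|B_2|)$. Then*

$$P(S\subseteq\hat S\subseteq B_1)\to1.$$

*If also $q=0$ or $\log M=o(\log q)$, then $P(\hat S=S)\to1$.*

**THEOREM A.2 (SCAD, MCP and Best Subset Selection).** *For a penalty (2.4) with $a<\infty$, there is $\eta=\eta(\omega)>0$ with the following property. If A1 and A2 hold, $\Lambda\subset(0,n^{-1/4}]$ and $\log M=o(\log(d-s))$, then $P(\hat S=S)\to1$.*

**THEOREM A.3 (Threshold for the Lasso).** *Suppose that A1 and A4 hold and $\min_{k\in S}|\beta_{0k}|\sqrt{n/\log d}\to\infty$. For the Lasso, the cross-validated value of $\rho$ satisfies $\hat\rho\to\sqrt{(1-\alpha)/\kappa}$ in probability. Moreover:*

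*(i) If $\alpha<1/K$, then $P(\hat S=S)\to1$.*

*(ii) If $\alpha>1/K$, then $|\hat S\setminus S|=d^{(K\alpha-1)/(K-1)+o_P(1)}$.*

*(iii) If $\alpha>0$, the full-sample fit at $\sqrt\kappa\,\hat\lambda$ has support $S$ with probability tending to zero.*

**THEOREM A.4 (Exact Recovery Boundary).** *Suppose that A1 and A4 hold with $\alpha>0$, and that $|\beta_{0k}|=r\sigma\sqrt{2\log d/n}$ for all $k\in S$, where $r>1+\sqrt\alpha$ is fixed. For a penalty (2.4), let $\rho_*$ be the unique positive solution of*

$$\rho^2-(r-a\rho)_+^2=\frac{K(1-\alpha)}{K-1},$$

*where the second term is zero if $a=\infty$. Then*

$$P(\hat S=S)\to\begin{cases}1,&1<\rho_*<r-\sqrt\alpha,\\0,&\rho_*<1\ \text{ or }\ \rho_*>r-\sqrt\alpha.\end{cases}$$

*For nonconvex penalties, the conclusion holds for any choice of fits that cannot be improved, within the cap, by changing at most two coordinates.*

## SUPPLEMENTARY MATERIAL: PROOFS

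### S.1. Preliminaries

Rescale so that $\sigma=1$. The positive constants $c,C$ may depend on the fixed parameters. All estimates are uniform in $\lambda$ and hold on events whose probabilities tend to one. Standard Gaussian and Bernstein inequalities are as in Vershynin (2018).

Taking $\eta$ small, in every theorem we have $d\to\infty$, $s\le m$ and $m\log d/\sqrt n\to0$. Let $I$ be the full sample or a training sample. We drop it from the notation and write $G=X^\top X/|I|$ and $z=X^\top\varepsilon/\sqrt{|I|}$. Covariance concentration and a union bound over supports give

$$|u^\top(G-\Sigma)v|\le\delta\|u\|\|v\|,\qquad\delta=C\sqrt{m\log d/n}, \tag{S.1}$$

whenever the supports of $u$ and $v$ have at most $3m$ elements together. Also $\|z\|_\infty\le C\sqrt{\log d}$, while $\|\varepsilon\|^2/|I|$ and all $G_{kk}$ equal $1+O(\sqrt{\log d/n})$.

Let $\beta^o$ be the least squares fit on $S$, and from now on put

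$$u=\sqrt{|I|}(\hat\beta-\beta^o),\qquad v=\sqrt{|I|}(\beta^o-\beta_0),\qquad\zeta=X^\top(y-X\hat\beta)/\sqrt{|I|}.$$

The normal equations give $\zeta_S=-(Gu)_S$. Define

$$U^2=u^\top Gu,\qquad\Xi=-u^\top Gv=\zeta_S^\top v_S.$$

We have $\|v\|\le C\sqrt{s\log d}$, so $\delta\|v\|\to0$. We also have $|\Xi|\le CU\|v\|$.

For a training sample, let $R(\lambda)$ be $N$ times the difference between the mean squared validation errors of $\hat\beta(\lambda)$ and $\beta^o$. Then $\hat\lambda$ minimizes the sum of $R(\lambda)$ over the folds.

**LEMMA S.1.** *Let $\ell=o(n)$ and $\log M=o(\ell)$. For all folds and all $\lambda\in\Lambda$,*

$$R=(1+o(1))u^\top\Sigma u+2u^\top\Sigma v+O(\sqrt\ell\,\|u\|). \tag{S.2}$$

*If the fit has at most $m$ nonzero entries, then*

$$R=(1+o(1))U^2-2\Xi+O(\sqrt\ell\,U). \tag{S.3}$$

*Proof.* Condition on the training sample, and put $\bar u=u/\sqrt N$ and $\bar v=v/\sqrt N$. A validation observation contributes $(x_i^\top\bar u)(x_i^\top\bar u+2x_i^\top\bar v-2\varepsilon_i)$. This product of Gaussian variables has subexponential norm at most $C\|\bar u\|(1+\|\bar u\|)$.

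By Bernstein's inequality, the average differs from its mean by at most $C\|\bar u\|(1+\|\bar u\|)\sqrt{\ell/n}$, except with probability $2e^{-\ell}$. A union bound gives (S.2). Then (S.1) and $\delta\|v\|\to0$ give (S.3). ∎

**LEMMA S.2.** *Let $\varphi(x)=Ax^2+\varphi_1(x)$ on $[0,2]$, with $\varphi_1$ concave. If $\varphi$ is minimized at $1$, then $\varphi(0)-\varphi(1)\le A$.*

*Proof.* Minimality gives $\varphi_1'(1+)\ge-2A$. Concavity gives $\varphi_1(0)-\varphi_1(1)\le-\varphi_1'(1+)\le2A$. ∎

### S.2. Proofs of Theorems A.1 and A.2

Write $P(\beta)=P_\lambda(D_I\beta)$. This function is concave on each closed orthant. Call $\beta$ *near* if $\|\beta-\beta_0\|\le n^{-1/8}$. A near vector is nonzero on all of $S$.

Fix disjoint deterministic sets $T\supseteq S$ and $W$, with $|T|\le n^\eta$ and $w=|W|$. The letter $b$ denotes a vector supported on $W$. A subset of the grid is *admissible for $(T,W)$* if each of its values has a deterministic scale $t\in(0,n^{-1/7}]$ and a deterministic function $\pi\ge0$ satisfying the following conditions uniformly.

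**(P1)** $P(\beta_0)\le n^{-1/3}$. The function $\pi$ is nondecreasing in each $|b_k|$, and $\pi(xb)\le x\pi(b)$ for $x\ge1$.

**(P2)** If $\beta,\tilde\beta$ are near and supported on $T$, $\|b\|\le n^{-1/7}$ and $\|\tilde\beta-\beta\|=O(\|b\|)$, then $P(\tilde\beta+b)-P(\beta)=(1+o(1))\pi(b)$.

**(P3)** $\|b\|^2+\pi(b)\ge ct\max(\|b\|,n^{-\eta}\|b\|_1)$, and $\pi(\pm te_k)\le Ct^2$ for $k\in W$.

**(P4)** If $t\le n^{-1/2+3\eta}$, then $|\partial_kP(\beta)|\le n^{-1/2-2\eta}$ for $k\in S$ and near $\beta$. For such $t$, the penalty also varies by $O(1/n)$ among vectors supported on $T$ within distance $O(n^{-1/2+\eta})$ of $\beta_0$.

Call a fit *clean* unless its support is contained in $T\cup W$ and meets $W$.

**LEMMA S.3.** *On an admissible subset of the grid, all $K+1$ fits are near. Moreover:*

*(i) If $t\ge n^{-1/2+2\eta}$, all $K+1$ fits are clean.*

*(ii) If $\log M=o(\log w)$, then at each $\lambda$ either the full-sample fit is clean, or $R(\lambda)\ge c\log w$ for every fold.*

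*Proof.* Comparing $\hat\beta$ with $\beta_0$ and using (S.1) and (P1) gives

$$\|\hat\beta-\beta_0\|\le C\big(\sqrt{m\log d/n}+n^{-1/6}\big)\le Cn^{-1/6}.$$

*Step 1: reduction to $W$.* Let $\Pi$ be the projection onto the span of $X_T$. Define $\Gamma b$, supported on $T$, by $X\Gamma b=\Pi Xb$. Let $Q$ be the conditional covariance of the predictors in $W$ given those in $T$. Its eigenvalues lie in $[1/C_0,C_0]$. Put

$$\xi=X_W^\top(\varepsilon-\Pi\varepsilon)/|I|,\qquad H(b)=b^\top Qb+\pi(b).$$

Conditioning on $(X_T,\varepsilon)$ shows that $\xi=\hat\sigma g/\sqrt{|I|}$, where $g\sim N(0,Q)$ and $\hat\sigma\to1$ in probability. In particular, $\|\xi\|_\infty\le C\sqrt{\log d/n}$.

For $m$-sparse $b$, (S.1) gives $\|\Gamma b\|\le C\|b\|$ and $\|Xb-\Pi Xb\|^2/|I|=(1+o(1))b^\top Qb$. Suppose also that $\|b\|\le n^{-1/7}$, and let $\beta$ be supported on $T$ with $\|\beta-\beta_0\|=O(n^{-1/6})$. Then (P2) yields

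$$F(\beta-\Gamma b+b)-F(\beta)=(1+o(1))H(b)-2\xi^\top b. \tag{S.4}$$

If a fit is not clean, take $b=\hat\beta_W\ne0$ and $\beta=\hat\beta_T+\Gamma b$. Minimality gives

$$2\xi^\top b\ge(1-o(1))H(b). \tag{S.5}$$

When $t\ge n^{-1/2+2\eta}$, (P3) and the bound on $\|\xi\|_\infty$ give $\xi^\top b=o(H(b))$. This contradiction proves (i). For (ii) we may therefore assume $t<n^{-1/2+2\eta}$.

*Step 2: the dichotomy.* Let $\mathcal B$ consist of the nonzero $b$ with $\|b\|\le n^{-1/7}$ and at most $m-|T|$ nonzero entries. Choose a fixed $\Delta>0$ so small that

$$x_1=(1+\Delta)/\sqrt n<x_2=(1-\Delta)/\sqrt N.$$

Apply Proposition 2.1 with $x=x_2$ and $\vartheta=x_1/x_2$, and put $L_w=\sqrt{\log w/n}$. The function $\psi$ is 1-Lipschitz. By Gaussian concentration and $\log M=o(\log w)$, the variables $\psi(x_ig)$ are within $o(L_w)$ of their means for all grid values and all samples. Hence each $\lambda$ satisfies one of the following:

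(a) $\psi(x_1g)\le-cL_w$ on the full sample;

(b) $\psi(x_2g)\ge cL_w$ on every training sample.

*Step 3: case (a).* Suppose that the full-sample fit is not clean, and take $b$ as in (S.5). If $b\notin\mathcal B$, delete its $|T|$ smallest nonzero entries to obtain $b'$. Otherwise put $b'=b$. Each deleted entry is at most $C\|b\|/\sqrt m$ in absolute value. For small $\eta$ it follows that

$$\|b-b'\|=o(\|b\|),\qquad H(b')\le(1+o(1))H(b),\qquad\xi^\top(b-b')=o(\|b\|/\sqrt n).$$

Thus $2\xi^\top b'\ge(1-o(1))H(b')-o(\|b'\|/\sqrt n)$. But (a) gives

$$2\xi^\top b'\le\frac{\hat\sigma}{1+\Delta}\{H(b')-2cL_w\|b'\|\},$$

a contradiction.

*Step 4: case (b).* On each training sample there is $b\in\mathcal B$ with

$$2x_2g^\top b\ge H(b)+cL_w\|b\|.$$

We may assume $\|b\|\ge c'L_w$, where $c'=c/(2C_0)$. Indeed, a shorter $b$ can be scaled up to this length, and (P1) preserves the inequality with $c/2$ in place of $c$.

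Let $\beta^T$ be the least squares fit on $T$. The vector $\beta^T-\Gamma b+b$ satisfies the cap. Since $\xi=\hat\sigma x_2g/(1-\Delta)$, (S.4) shows that its criterion is at most $F(\beta^T)-cL_w^2$. By (P4), $F(\beta^T)\le F(\beta^o)+O(1/n)$. Therefore

$$F(\beta^o)-F(\hat\beta)\ge c\log w/n.$$

For $0\le x\le2$, the vectors $\beta^o+x(\hat\beta-\beta^o)$ satisfy the cap and lie in one closed orthant. Lemma S.2 now gives $U^2\ge c\log w$.

Stationarity on $S$ gives $\zeta_k=\sqrt N\,\partial_kP(\hat\beta)/2$. By (P4),

$$\|\zeta_S\|\le n^{-3\eta/2},\qquad|\Xi|\le\|\zeta_S\|\|v\|=o(1). \tag{S.6}$$

Finally, apply (S.3) with $\ell=o(\log w)$. ∎

**Proof of Theorem A.1.** Put $Z_j(\beta)=\sum_{k\in A_j}|\beta_k|^\mu$. For a relevant group and $\|\beta-\beta_0\|\le2n^{-1/8}$, conditions A2 and A3 give $Z_j(D_I\beta)=Z_j(\beta_0)+o(1)\asymp1$. Consequently,

$$|\partial_kP(\beta)|\asymp\lambda\qquad\text{for }k\in S\text{ and near }\beta. \tag{S.7}$$

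We show that $\Lambda'=\Lambda\cap(0,n^{-2/5}]$ is admissible for both of the following pairs.

| Level | $T$ | $W$ | $\nu$ | $\nu'$ |
|---|---|---|---|---|
| Groups | $B_1$ | $B_2$ | $\mu\gamma$ | $\mu$ |
| Variables | $S$ | $B_1\setminus S$ | $\mu$ | $1$ |

At either level, take $t=\lambda^{1/(2-\nu)}$ and

$$\pi(b)=\lambda\sum_{j\text{ relevant}}\gamma c_jZ_j(\beta_0)^{\gamma-1}Z_j(b)+\lambda\sum_{j\text{ irrelevant}}c_jZ_j(b)^\gamma.$$

Condition (P1) follows from $P(\beta_0)\le Cs\lambda$ and the form of $\pi$.

For the vectors in (P2), the mean value theorem gives $P(\tilde\beta+b)-P(\tilde\beta)=(1+o(1))\pi(b)$. We also have $\pi(b)\ge c\lambda\|b\|^\nu$, and for near vectors supported on $T$,

$$|P(\tilde\beta)-P(\beta)|\le C\lambda n^\eta\|\tilde\beta-\beta\|^{\nu'}. \tag{S.8}$$

Since $\nu'>\nu$ and $\|b\|\le n^{-1/7}$, (P2) follows for small $\eta$.

For (P3), use $x^2+\lambda x^\nu\ge tx$ for $x\ge0$. At the group level, sum this over the irrelevant groups with $x=\|b_{A_j}\|$, noting that $Z_j(b)\ge\|b_{A_j}\|^\mu$. At the variable level, sum it over coordinates. At both levels, $\pi(\pm te_k)\le C\lambda t^\nu=Ct^2$.

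If $t\le n^{-1/2+3\eta}$, then $\lambda\le n^{-1+\nu/2+6\eta}$. By (S.8), the variation in (P4) is at most $Cn^{-1-(\nu'-\nu)/2+8\eta}$. Together with (S.7), this proves (P4) for small $\eta$.

By A2 there is $\lambda^*\in\Lambda'$ whose variable-level scale lies in $[n^{-1/2+2\eta},n^{-1/2+3\eta}]$. Its group-level scale is larger. Lemma S.3(i), applied first to groups and then to variables, shows that every training fit at $\lambda^*$ has support $S$. Then $U\le C\|\zeta_S\|$, so (S.6) and (S.3) give

$$R(\lambda^*)=o(\sqrt\ell). \tag{S.9}$$

Choose $\ell=o(\log|B_2|)$, and also $\ell=o(\log q)$ when $\log M=o(\log q)$.

Next let $\lambda>n^{-2/5}$. If a training fit is not near, then $U\ge cn^{3/8}$. If it is near, stationarity and (S.7) give $U\ge c|\zeta_k|\ge cn^{1/10}$ for $k\in S$. Since $|\Xi|\le CUn^\eta$, in both cases $R(\lambda)\ge cn^{1/5}$. Hence $\hat\lambda\in\Lambda'$. The final fit is therefore near, and $S\subseteq\hat S$.

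By (S.9), the second alternative of Lemma S.3(ii) cannot hold at $\hat\lambda$. At the group level this gives $\hat S\subseteq B_1$, which settles the case $q=0$. If $\log M=o(\log q)$, the variable level then gives $\hat S=S$. ∎

**Proof of Theorem A.2.** Take $T=S$, $W=S^c$, $t=\lambda$ and $\pi=P_\lambda$. Since there is no shrinkage beyond $a$, the function $p$ is constant on $(a,\infty)$. Thus $P(\beta_0)\le Cs\lambda^2$, and among near vectors $P$ does not depend on the coordinates in $S$.

Concavity and monotonicity give $P(b)=(1+o(1))\pi(b)$. These facts prove (P1), (P2) and (P4). Since the threshold is one, $x^2+2p(|x|)\ge2|x|$, which gives (P3).

The whole grid is therefore admissible. A grid point in $[n^{-1/2+2\eta},n^{-1/2+3\eta}]$ satisfies (S.9) as before, and Lemma S.3(ii) completes the proof. ∎

### S.3. Independent predictors

Assume the conditions of Theorem A.3 or A.4. Changing the signs of columns, take $\beta_{0k}>0$ on $S$. By A4 we can fix a new $\eta>0$ with $d^{\alpha+\eta}\le m$. Take $\ell=o(\log d)$ in Lemma S.1.

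We now use standardized columns, so that $G_{kk}=1$. This leaves $U$ and $\Xi$ unchanged, changes norms by a factor $1+o(1)$, and preserves (S.1). Put $\kappa_I=|I|/n$ and

$$L=\sqrt{2\kappa_I\log d},\quad\tau=\sqrt{|I|}\,\lambda=\rho L,\quad\theta=\sqrt{|I|}D_I\beta_0,\quad\hat\theta=\sqrt{|I|}D_I\hat\beta,\quad h=\hat\theta-\theta.$$

Conditioning on $\varepsilon$ shows that $z_k=g_k+o(1)$ uniformly in $k$, for independent standard normal $g_k$. Binomial concentration and monotonicity give, uniformly in $x\ge0$,

$$\begin{aligned}1+\#\{k\notin S:|z_k|\ge xL\}&=d^{(1-\kappa_Ix^2)_++o(1)},\\1+\#\{k\in S:z_k\le-xL\}&=d^{(\alpha-\kappa_Ix^2)_++o(1)}.\end{aligned} \tag{S.10}$$

Furthermore,

$$\max_{k\notin S}|z_k|=(1+o(1))\sqrt{2\log d},\qquad\min_{k\in S}z_k=-(\sqrt\alpha+o(1))\sqrt{2\log d}. \tag{S.11}$$

Given $X$, the vector $v_S$ is $N(0,G_{SS}^{-1})$. Hence

$$\|v\|^2=o(sL^2),\qquad\|v\|_\infty\le CL,\qquad\Big|\sum_kv_k\Big|\le CL\sqrt s. \tag{S.12}$$

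Consider first the capped fit, including for the Lasso. Call it *saturated* if it has $m$ nonzero entries. Define

$$Y=\hat\theta+\zeta=\theta+z-(G-I_d)h.$$

Minimizing over coordinate $k$ gives

$$\hat\theta_k=0\ \text{ if }|Y_k|<\tau,\qquad\zeta_k=\tau\chi(|Y_k|/\tau)\operatorname{sgn}Y_k\ \text{ if }|Y_k|>\tau, \tag{S.13}$$

with one of the two conclusions holding at equality. This applies to every selected coordinate, and to all coordinates of an unsaturated fit.

Under Theorem A.4, we have $|\hat\theta_k|\le|Y_k|$ on the support. Thus $\|h\|\le CL\sqrt m+\delta\|h\|$, and (S.1) gives

$$\max_k|Y_k-\theta_k-z_k|=o(1). \tag{S.14}$$

Under Theorem A.3, the basic inequality $h^\top Gh\le2z^\top h+2\tau\|h_S\|_1$ gives $\|h\|\le C(L\sqrt m+\tau\sqrt s)$. Then (S.14) holds with $o(1+\rho)$ on the right. In either case, no irrelevant variable is selected when $\rho\ge2$.

Put $V_0=\|\hat\theta_{S^c}\|^2$ and $V_1=\|\zeta_S\|^2$.

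**LEMMA S.4.** *(i) An unsaturated fit satisfies*

$$U^2=(1+o(1))(V_0+V_1),\qquad1+V_0=d^{(1-\kappa_I\rho^2)_++o(1)}.$$

*For the Lasso, it equals the uncapped fit.*

*(ii) Saturation implies $1-\kappa_I\rho^2\ge\alpha+\eta-o(1)$. On a training sample it also implies $R\ge d^{\alpha+\eta/4}$, where for the Lasso $R$ refers to the uncapped fit.*

*Proof.* (i) We have $u_{S^c}=\hat\theta_{S^c}$ and $\|u_S+\zeta_S\|\le\delta\|u\|$, which gives the first formula. A selected irrelevant coordinate has $|z_k|\ge\tau-o(1)$ and $|\hat\theta_k|\le CL$. Conversely, an irrelevant coordinate with $|z_k|\ge\tau+2$ has $|\hat\theta_k|\ge1$. Now use (S.10).

For the Lasso, (S.13) is the full set of optimality conditions. The columns are almost surely in general position, so the solution is unique and has at most $|I|$ nonzero entries [Tibshirani (2013)].

(ii) At least $m-s$ irrelevant coordinates have $|z_k|\ge\tau-o(1)$. By (S.10), this proves the first assertion. It also supplies a set $\mathcal V$ of $\lceil d^{\alpha+\eta/2}\rceil$ irrelevant coordinates with $|z_k|\ge\tau+4$.

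For a nonconvex penalty, if all of $\mathcal V$ is selected, then $V_0\ge|\mathcal V|$. Otherwise take an unselected $k'\in\mathcal V$, and suppose that some selected $k$ has $|\hat\theta_k|\le1$. By Lemma S.2, deleting $k$ raises $|I|F$ by at most $\hat\theta_k^2\le1$. It changes $Y_{k'}$ by $o(1)$.

Inserting $k'$ then lowers $|I|F$ by at least $(|Y_{k'}|-\tau-o(1))^2>1$. This is because the gain from inserting a coordinate, as a function of $|Y|$, has derivative twice the size of its fitted value, which is at least $2(|Y|-\tau)_+$. The exchange contradicts optimality, so $V_0\ge m-s$.

For the uncapped Lasso, $|\zeta_k|\le\tau$ gives $|(Gh)_k|\ge4$ on $\mathcal V$. By (S.1), $h^\top Gh\ge\|(Gh)_{\mathcal V}\|^2/2\ge|\mathcal V|$. A union bound shows that all principal submatrices of $G$ of order at most $2n$ have norm at most $C\log d$. Thus $\|h\|^2\ge c|\mathcal V|/\log d$.

In both cases $\|u\|^2\ge d^{\alpha+\eta/3}$, while $\|v\|^2\le d^{\alpha+o(1)}$. Apply (S.2). ∎

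If the uncapped Lasso has support $S$, it is also the capped minimizer. Therefore, for every penalty, a full-sample fit with support $S$ must satisfy

$$\max_{k\notin S}|Y_k|\le\tau\le\min_{k\in S}|Y_k|. \tag{S.15}$$

Conversely, strict inequalities imply that its support is $S$.

### S.4. Proof of Theorem A.3

Let $\rho_*=\sqrt{(1-\alpha)/\kappa}$ and fix a small $\Delta>0$. We compare three ranges of $\rho$ on each training sample.

First take grid points with $\rho\to\rho_*+\Delta/2$. By Lemma S.4 and (S.11), these fits are unsaturated and $V_0=o(s)$. Since $V_1\le s\tau^2$, (S.3) and (S.12) give

$$R\le(1+o(1))sL^2(\rho_*+\Delta/2)^2.$$

For $\rho\ge\rho_*+\Delta$, the fit is again unsaturated. For $k\in S$, put $\tilde u_k=-\zeta_k$ if $k$ is selected and $\tilde u_k=-\theta_k$ otherwise. Then $|\tilde u_k|\ge(\rho_*+\Delta)L$ and $\|\tilde u-u_S\|\le\delta\|u\|+\|v\|$. It follows from (S.3) and (S.12) that

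$$R\ge(1-o(1))sL^2(\rho_*+\Delta)^2.$$

For $\rho\le\rho_*-\Delta$, Lemma S.4 shows that the fit is saturated or that $U^2\ge d^{\alpha+c}$. In the latter case $|\Xi|\le CU\|v\|=o(U^2)$. In both cases $R/(sL^2)\to\infty$.

Hence $\hat\rho\to\rho_*$. On the full sample,

$$1-\rho_*^2=\frac{K\alpha-1}{K-1}\le\alpha,$$

so the final fit is unsaturated. By (S.13) and (S.14), it retains every relevant variable. Assertions (i) and (ii) follow from (S.11) and (S.10), respectively. For (iii), note that $\sqrt\kappa\,\hat\rho\to\sqrt{1-\alpha}<1$, which violates (S.15). ∎

### S.5. Proof of Theorem A.4

Define

$$\phi_0(\rho)=1-\kappa\rho^2,\qquad\phi_1(\rho)=\alpha-\kappa(r-a\rho)_+^2.$$

On a training sample, these are the exponents of the numbers of false selections and of shrunken signals. The first is strictly decreasing, the second is nondecreasing, and they meet at $\rho_*$. Put

$$\phi_*=\phi_0(\rho_*)_+,\qquad\rho_-=\min(\rho_*,\kappa^{-1/2}),\qquad\rho_+=\max\{\rho_*,(r-\sqrt{\alpha/\kappa})/a\}.$$

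Then $\phi_0(\rho_-)=\phi_1(\rho_+)=\phi_*\le\alpha$. We shall prove that

$$\hat\rho\ge\rho_--o_P(1),\qquad\text{and}\qquad\hat\rho\le\rho_++o_P(1)\ \text{ if }\rho_*<r. \tag{S.16}$$

For an unsaturated training fit, (S.13) gives $|\zeta_k|\le|Y_k|\le CL$, and $\zeta_k=0$ whenever $Y_k>a\tau$. By (S.10) and (S.12),

$$V_1+|\Xi|\le d^{\phi_1(\rho)_++o(1)}. \tag{S.17}$$

Grid points with $\rho\to\rho_*$ give unsaturated fits, and hence satisfy

$$R\le d^{\phi_*+o(1)}. \tag{S.18}$$

Fix a small $\Delta>0$.

*Step 1: $\rho\le\rho_--\Delta$.* An unsaturated fit has $V_0\ge d^{\phi_*+c}$ by Lemma S.4, and $|\Xi|\le d^{\phi_*+o(1)}$ by (S.17). A saturated fit has $R\ge d^{\alpha+\eta/4}$. In either case $R$ exceeds (S.18), which proves the first part of (S.16).

Now assume $\rho_*<r$ and consider $\rho\ge\rho_++\Delta$. All these fits are unsaturated.

*Step 2: the case $a\rho_+<r$.* Take $\Delta$ so small that $a(\rho_++\Delta)<r$. Put $Y_-=a\rho_+L$ and $\theta_0=rL$. By (S.10), at most $d^{\phi_*+o(1)}$ relevant coordinates have $Y_k<Y_-$, whereas at least $d^{\phi_*+c}$ have

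$$Y_-\le Y_k\le a(\rho_++\Delta/2)L.$$

For the latter, $Y_k/\tau$ is bounded above by a constant smaller than $a$. Hence (S.13) gives $\zeta_k\ge cL$, and

$$V_1\ge d^{\phi_*+c}. \tag{S.19}$$

It remains to show that $\Xi\le o(U^2)$. Let $\zeta_0=\tau\chi(\theta_0/\tau)$ if $\theta_0>\tau$, and $\zeta_0=\theta_0$ otherwise. By (S.14), at least a third of the relevant coordinates have $Y_-\le Y_k<\theta_0$. Each of these has $\zeta_k\ge\min(\zeta_0,Y_-)$, so

$$V_1\ge s\min(\zeta_0,Y_-)^2/3. \tag{S.20}$$

If $\zeta_0>Y_-$, then $V_1\ge csL^2$, and $|\Xi|\le\sqrt{V_1}\|v\|=o(V_1)$.

Suppose that $\zeta_0\le Y_-$. Then $\theta_0>\tau$. By (S.13) and the monotonicity of $\chi$,

$$(\zeta_k-\zeta_0)(Y_k-\theta_0)\le0\qquad\text{whenever }Y_k\ge Y_-.$$

The remaining relevant coordinates contribute at most $d^{\phi_*+o(1)}$ to the sum of these products. Let $\mathbf 1$ be the vector of ones on $S$. Since $Y_S-\theta_S=v_S+u_S-(Gu)_S$ and $\|\theta_S-\theta_0\mathbf 1\|=o(1)$,

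$$\|Y_S-\theta_0\mathbf 1-v_S\|\le\delta\|u\|+o(1).$$

By (S.20), $\zeta_0\sqrt s\le\sqrt{3V_1}$. Combining these bounds with (S.12) gives

$$\Xi=(\zeta_S-\zeta_0\mathbf 1)^\top v_S+\zeta_0\mathbf 1^\top v_S\le d^{\phi_*+o(1)}+C\sqrt{V_1}(\delta U+L).$$

The right side is $o(U^2)$ by (S.19). Thus in both subcases $R\ge(1-o(1))U^2$, which exceeds (S.18).

*Step 3: the case $a\rho_+\ge r$.* Here $\rho_+=\rho_*$ and $\phi_0(\rho_*)=\alpha$. Take $\Delta$ so small that $\rho_*+\Delta<r$. On $(\rho_*,r)$, the function $B(\rho)=\rho\chi(r/\rho)$ is positive, continuous and strictly increasing.

All but $o(s)$ relevant coordinates have $Y_k=(r+o(1))L$. For fixed positive $Y_k$, the shrinkage in (S.13) is nondecreasing in $\tau$. Therefore, uniformly in $\rho\ge\rho_*+\Delta$,

$$V_1\ge(1-o(1))sL^2B(\rho_*+\Delta)^2.$$

At grid points with $\rho\to\rho_*+\Delta/2$, we have instead

$$V_0=o(s),\qquad V_1=(1+o(1))sL^2B(\rho_*+\Delta/2)^2.$$

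In both situations (S.3) and (S.12) give $R=(1+o(1))(V_0+V_1)$. Cross-validation therefore prefers the latter grid points. This completes the proof of (S.16).

*Step 4: the full sample.* By (S.11) and (S.14), the two outer terms of (S.15) are $(1+o(1))L$ and $(r-\sqrt\alpha+o(1))L$.

If $1<\rho_*<r-\sqrt\alpha$, then $1<\rho_-\le\rho_+<r-\sqrt\alpha$, and (S.16) gives exact recovery.

If $\rho_*<1$, then $\phi_0(\rho_*)>0$, so $\rho_+=\rho_*$. The left inequality in (S.15) fails.

If $\rho_*>r-\sqrt\alpha$, then $\phi_0(\rho_*)=\phi_1(\rho_*)\ge\alpha(1-\kappa)>0$, so $\rho_-=\rho_*$. The right inequality in (S.15) fails.

For nonconvex penalties, optimality was used only in (S.13) and in the exchange in Lemma S.4. This proves the last assertion of the theorem. ∎

## REFERENCES

ARLOT, S. (2008). V-fold cross-validation improved: V-fold penalization. Preprint, arXiv:0802.0566.

arXiv:2612.48699. A sharp boundary for cross-validated lasso penalties. Preprint.

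BELLEC, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. Preprint, arXiv:1804.01230.

BURMAN, P. (1989). A comparative study of ordinary cross-validation, v-fold cross-validation and the repeated learning-testing methods. *Biometrika* **76** 503–514.

CHEN, K., HOFFMAN, E. A., SEETHARAMAN, I., JIAO, F., LIN, C.-L. and CHAN, K.-S. (2016). Linking lung airway structure to pulmonary function via composite bridge regression. *Ann. Appl. Stat.* **10** 1880–1906.

CHETVERIKOV, D., LIAO, Z. and CHERNOZHUKOV, V. (2021). On cross-validated Lasso in high dimensions. *Ann. Statist.* **49** 1300–1317.

FAN, J. and LI, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96** 1348–1360.

FAN, Y. and TANG, C. Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. *J. R. Stat. Soc. Ser. B* **75** 531–552.

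FENG, Y. and YU, Y. (2019). The restricted consistency property of leave-$n_v$-out cross-validation for high-dimensional variable selection. *Statist. Sinica* **29** 1607–1630.

FRIEDMAN, J., HASTIE, T. and TIBSHIRANI, R. (2010). Regularization paths for generalized linear models via coordinate descent. *J. Stat. Softw.* **33** 1–22.

GENOVESE, C. R., JIN, J., WASSERMAN, L. and YAO, Z. (2012). A comparison of the lasso and marginal regression. *J. Mach. Learn. Res.* **13** 2107–2143.

HUANG, J., MA, S., XIE, H. and ZHANG, C.-H. (2009). A group bridge approach for variable selection. *Biometrika* **96** 339–355.

JI, P. and JIN, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.* **40** 73–103.

LEI, J. (2020). Cross-validation with confidence. *J. Amer. Statist. Assoc.* **115** 1978–1997.

LENG, C., LIN, Y. and WAHBA, G. (2006). A note on the lasso and related procedures in model selection. *Statist. Sinica* **16** 1273–1284.

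LIU, S., LI, Z., ZHANG, Y. and YIN, J. (2025). Exact recovery in the double sparse model: Sufficient and necessary signal conditions. Preprint, arXiv:2501.04551.

MEINSHAUSEN, N. (2007). Relaxed Lasso. *Comput. Statist. Data Anal.* **52** 374–393.

MEINSHAUSEN, N. and BÜHLMANN, P. (2006). High-dimensional graphs and variable selection with the lasso. *Ann. Statist.* **34** 1436–1462.

SHAO, J. (1993). Linear model selection by cross-validation. *J. Amer. Statist. Assoc.* **88** 486–494.

TIBSHIRANI, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **58** 267–288.

TIBSHIRANI, R. J. (2013). The lasso problem and uniqueness. *Electron. J. Stat.* **7** 1456–1490.

VERSHYNIN, R. (2018). *High-Dimensional Probability.* Cambridge Univ. Press, Cambridge.

WANG, H., LI, R. and TSAI, C.-L. (2007). Tuning parameter selectors for the smoothly clipped absolute deviation method. *Biometrika* **94** 553–568.

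YANG, Y. (2007). Consistency of cross validation for comparing regression procedures. *Ann. Statist.* **35** 2450–2473.

ZHANG, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38** 894–942.

ZHANG, C.-H. and ZHANG, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* **27** 576–593.

ZHANG, P. (1993). Model selection via multifold cross validation. *Ann. Statist.* **21** 299–313.
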